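# QUANTILE PHASE RETRIEVAL WITHOUT A SENSING MODEL: LINEAR-SAMPLE INTENSITY PREDICTION, RECOVERY UNDER LIFTED STABILITY, AND STATISTICAL QUERY LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient phase retrieval from a number of measurements linear in the dimension $n$ rests on a model for the sensing vectors, usually a Gaussian one. We show that predicting the intensities needs no such model. Suppose only that $\|x_\star\|_2\le1$ and that $|a_t^*x_\star|^2$ is a conditional $\tau$-quantile of the $t$-th response. The sensing vectors may be deterministic, heavy-tailed, or adaptive, and the noise may depend on them. A rank-one matrix update then predicts $N$ intensities with expected average quantile-weighted relative error $O(\sqrt{n\log(e/\sigma)/N})$, where $\sigma$ sets the floor below which intensities are not resolved. This rate is minimax over adaptive designs, logarithm included. Under a noise margin $\gamma$, it gives relative error $\epsilon$ on all but an expected fraction $\eta$ of the rows from $O(n\log(e/\sigma)/(\gamma\epsilon\eta)^2)$ measurements.

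If the lifted problem is also stable in probability with a known constant $\mu$, and the noise density near the quantile is at least a known $\kappa$, a restarted version recovers a unit signal with error $O(\kappa^{-1}\mu^{-2}\sqrt{n/N})$ at fixed confidence. It needs no moments of the noise or of the sensing vectors.

Statistical query lower bounds match both sample sizes up to logarithms, as long as these are at most $n^2$. They hold for independent Cauchy noise and isotropic sub-Gaussian sensing laws that depend on the signal. On the same instances, exhaustive search saves factors $\epsilon^{-2}$ and $\mu^{-2}$.

## 1 INTRODUCTION

An optical instrument rarely measures with Gaussian vectors. Its rows are modulator patterns, masked Fourier modes, or shifted probes, and its noise varies with the illumination. Anonymous (2026) proposed to describe such responses through a prescribed conditional quantile,

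$$Q_\tau(Y\mid a)=|a^*x_\star|^2,\qquad x_\star\in\mathbb C^n. \tag{1}$$

That paper proves recovery at rate $\sqrt{n\log N/N}$ for Gaussian sensing and independent noise, and notes that (1) alone does not give its guarantee. Its experiment on measured data concerns a different task: predicting held-out intensities for non-Gaussian patterns that need not identify the signal. This leaves a basic question. What can be learned efficiently from (1) alone?

One can regard (1) as a linear model in $x_\star x_\star^*$, which has $n^2$ parameters. One can also search over $x_\star$, which takes exponential time. Our main result attains linear sample size and polynomial time together, for every design. Write $q_t=|a_t^*x_\star|^2$, let $F_t$ be the conditional cdf of the $t$-th response, and fix a floor $b_t=\sigma\|a_t\|_2^2/n$ with $0<\sigma\le1$. If $\|x_\star\|_2\le1$ and $N\ge4n\log(e/\sigma)$, quantile log-determinant descent (QLD) makes predictions $\widehat q_t$ with

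$$\frac1N\sum_{t=1}^N\mathbb E\left[|F_t(\widehat q_t)-\tau|\,\min\left\{1,\frac{|\widehat q_t-q_t|}{q_t+b_t}\right\}\right]\le4\sqrt{\frac{n\log(e/\sigma)}{N}}.$$

The first factor is the error in conditional coverage. It is bounded below whenever the noise law distinguishes $\widehat q_t$ from $q_t$. The second factor is a relative error, so dark rows count as much as bright ones. Over adaptive designs, no procedure improves this bound by more than a factor depending on $\tau$.

The method rests on one property of quantiles. Multiplying the quantile score by a positive weight preserves the sign of its mean, provided that the weight is fixed before the response is read. QLD weights each score by the reciprocal of its own prediction plus the floor. Every update then has bounded size in the geometry of the log-determinant barrier, whatever the sensing vector. The barrier has parameter $n$, although the matrix has $n^2$ entries.

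Two further results concern the signal itself and the cost of computation. First, if the lifted problem is stable in probability and the noise density is bounded below near the quantile, a restarted form of QLD recovers a unit signal at rate $\sqrt{n/N}$. This replaces the Gaussian sensing and the independence assumed by Anonymous (2026), and it closes the logarithmic gap to that paper's Cauchy lower bound. Second, for sample sizes up to $n^2$, our dependence on accuracy and stability is matched up to logarithms by statistical query lower bounds. Exhaustive search does polynomially better on the same instances.

Section 3 defines the algorithms, Section 4 states the results, and Appendix A proves them.

## 2 RELATED WORK

PhaseLift replaces $x_\star$ by a positive semidefinite matrix (Candès et al., 2013). Under Gaussian sensing, positivity and the data determine that matrix stably (Candès & Li, 2014; Demanet & Hand, 2014). Extensions cover projective 4-designs (Kueng et al., 2017), heavy-tailed sensing under moment conditions (Huang & Li, 2026), and coded diffraction patterns (Cai et al., 2026). Robust methods handle outliers (Duchi & Ruan, 2019), noise with finitely many moments (Huang et al., 2025), and adversarial corruption (Das & Batra, 2026). The closest results without noise moments are those of Anonymous (2026) and Li et al. (2027). All of these analyses use a specific class of sensing laws. We know of no earlier polynomial-time, linear-sample guarantee in relative error for arbitrary sensing.

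Table 1: Assumptions and scope, for fixed model parameters.

| Method | Sensing | Noise | Guarantee |
|---|---|---|---|
| Huang et al. (2025), least squares | Sub-Gaussian | Conditional mean zero; moments | Signal, $\sqrt{n/N}$ |
| Anonymous (2026) | Complex Gaussian | Independent; local density | Signal, $\sqrt{n\log N/N}$ |
| Li et al. (2027) | Real sub-Gaussian; Gaussian to initialize | Independent; local density | Signal, $\sqrt{n\log N/N}$ |
| QLD | Arbitrary | Quantile identity only | Intensities, weighted relative error $\sqrt{n\log(e/\sigma)/N}$ |
| Restarted QLD | Stable lift; no moments | Design-dependent; local margin | Signal, $\sqrt{n/N}$ |

Prediction under arbitrary measurements has been studied for quantum states (Aaronson, 2007; Aaronson et al., 2018). Those bounds are additive on the scale $\|a\|_2^2$, which is $n$ times the intensity of a generic unit signal. Log-determinant updates appear in metric learning (Jain et al., 2008) and in quantum learning with logarithmic loss, where they give regret $\widetilde O(\sqrt{nN})$ (Tsai et al., 2023). Our potential inequality, Lemma 9, is the standard local-norm bound of this literature (Abernethy et al., 2008).

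The quantile identity resembles Massart noise, for which distribution-free algorithms are known for halfspaces and for linear and ReLU regression (Diakonikolas et al., 2019; 2021). Reweighting by the current prediction is used there by Chen et al. (2020). Our first theorem combines that idea with the barrier. The restarted method borrows paired barriers from Batson et al. (2012), restarts from Juditsky & Nesterov (2014), and majority selection from Hsu & Sabato (2016).

Our hard instances follow the hidden-direction construction of Diakonikolas et al. (2017), and we use the correlation method of Feldman et al. (2017). Their $n^2$ threshold is familiar from planted-vector problems (Mao & Wein, 2021; Davis et al., 2021). The resulting gap between slow and fast rates has an analogue in sparse regression (Zhang et al., 2014).

## 3 STATISTICAL MODEL AND QLD

**Notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $d(z,x)=\min_\varphi\|z-e^{\mathrm i\varphi}x\|_2$. The letter $C$ denotes universal constants.

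The pairs $(a_t,Y_t)\in\mathbb C^n\times\mathbb R$ arrive in sequence. Let $\mathcal H_t$ be the history before round $t$, and let $F_t$ be the conditional cdf of $Y_t$ given $\mathcal H_t$ and $a_t$. A predictor sees $\mathcal H_t$ and $a_t$ and announces $\widehat q_t$ before it reads $Y_t$. Its internal randomness is independent of the data. This setting includes independent sampling, a fixed matrix read row by row, and adaptive sensing.

The target is $q_t=a_t^*X_\star a_t$ with $X_\star\succeq0$. Phase retrieval is the case $X_\star=x_\star x_\star^*$. For $0<\sigma\le1$, put

$$b_t=\frac{\sigma\|a_t\|_2^2}{n},\qquad \Lambda=\log(e/\sigma),\qquad e_t(y)=\min\left\{1,\frac{|y-q_t|}{q_t+b_t}\right\}.$$

The floor $b_t$ is $\sigma$ times the mean intensity of a uniformly random unit signal. We set $e_t=0$ when $a_t=0$. The risk of a predictor is

$$\mathcal R_N=\frac1N\sum_{t=1}^N\mathbb E\big[\,|F_t(\widehat q_t)-\tau|\;e_t(\widehat q_t)\big]. \tag{2}$$

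The noise margin at distance $w>0$ is

$$\Gamma_t(w)=\min\{F_t(q_t+w)-\tau,\ \tau-F_t(q_t-w)\},$$

with $\Gamma_t(0)=0$. Monotonicity of $F_t$ gives

$$|y-q_t|\ge w\quad\Longrightarrow\quad|F_t(y)-\tau|\ge\Gamma_t(w). \tag{3}$$

**Algorithm 1** QLD

**Input:** $\tau$, $\sigma$, and $N$. Set $\beta=\sqrt{n\Lambda/N}$ and $X_1=I_n/n$. For $t=1,\dots,N$:

1. **Predict.** Set $s_t=a_t^*X_ta_t$ and $\widehat q_t=s_t-b_t$.
2. **Score.** Read $Y_t$ and set $\psi_t=\mathbf 1\{Y_t\le\widehat q_t\}-\tau$.
3. **Update.** If $a_t=0$, keep $X_t$. Otherwise set

$$X_{t+1}=X_t-\frac{\beta\psi_t}{1+\beta\psi_t}\,\frac{X_ta_ta_t^*X_t}{s_t}=\left(X_t^{-1}+\beta\psi_t\frac{a_ta_t^*}{s_t}\right)^{-1}. \tag{4}$$

Each round costs $O(n^2)$ arithmetic operations and uses one bit of the response. The algorithm has no spectral initialization, bandwidth, or density parameter.

For signal recovery we learn the error $X_\star-zz^*$ of a current estimate $z$, as a difference of two positive matrices. The state is a block matrix $S=\operatorname{diag}(S_+,S_-)\succ0$ of size $2n$. For $v\in\mathbb C^n$, write

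$$E_v=\operatorname{diag}(vv^*,-vv^*),\qquad s_v=v^*(S_++S_-)v.$$

To *push by* $G$ means to replace $S$ by $(S^{-1}+G)^{-1}$. Given $z$, a radius $\rho$, and the constant $\theta$ set below, the state defines

$$Z=zz^*+\rho(S_+-S_-),\qquad\widetilde Z=Z+\theta\rho(S_++S_-). \tag{5}$$

**Algorithm 2** Restarted QLD

**Input:** $\tau$; constants $L,\mu,p$ from Assumption 5; a margin bound $g$; a stage count $J$; failure levels $\zeta_0,\dots,\zeta_{J-1}$. Set $\theta=\mu/(192L)$ and $z_0=0$.

A *run at* $(z,\rho)$ sets $\beta=p\theta g(\mu\rho/24)/32$, $T=\lceil2n/\beta^2\rceil$, and $S=I_{2n}/n$. It then repeats two steps $T$ times.

1. **Repair.** While $\operatorname{tr}S>8$ or $\widetilde Z\not\succeq0$, do the following. If $\operatorname{tr}S>8$, push by $I_{2n}/(4\operatorname{tr}S)$. Otherwise choose $v$ with $v^*\widetilde Zv<0$ and push by $-\theta E_v/(2s_v)$. When the loop ends, record $\widetilde Z$.
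2. **Measure.** Read the next pair $(a,Y)$. If $s_a\le8L$, push by $\beta(\mathbf 1\{Y\le a^*Za\}-\tau)E_a/(8L)$.

The run returns one of its $T$ recorded matrices, chosen uniformly.

At stage $j=0,\dots,J-1$, put $\rho=2^{-j}$ and make $\lceil4\log(1/\zeta_j)\rceil$ successive runs at $(z_j,\rho)$. Select an output that is within operator distance $\rho/6$ of more than half of the outputs, or any output if none qualifies. Let $z_{j+1}z_{j+1}^*$ be its leading rank-one eigencomponent. Return $\widehat x=z_J$.

## 4 FINITE-SAMPLE THEORY

The first guarantee places no condition on the sensing vectors.

**Assumption 1.** There are $\tau\in(0,1)$ and a fixed $X_\star\succeq0$ with $\operatorname{tr}X_\star\le1$ such that $F_t(q_t-)\le\tau\le F_t(q_t)$ almost surely for every $t$.

**Theorem 2** (Arbitrary sensing)**.** *Under Assumption 1, for $0<\sigma\le1$ and $N\ge4n\Lambda$, Algorithm 1 satisfies*

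$$\mathcal R_N\le4\sqrt{\frac{n\Lambda}{N}}. \tag{6}$$

Only an upper bound on the energy is needed. If $\operatorname{tr}X_\star\le E$ with $E\ge1$, rescale the sensing vectors by $\sqrt E$ and use $\sigma/E$ in place of $\sigma$. This keeps the same floor and adds $\log E$ to $\Lambda$.

**Corollary 3** (Relative accuracy)**.** *Under Assumption 1, let $\epsilon,\eta,\gamma\in(0,1]$. Call row $t$ informative if $\Gamma_t(\epsilon(q_t+b_t))\ge\gamma$. If*

$$N\ge\frac{16\,n\Lambda}{(\gamma\epsilon\eta)^2}, \tag{7}$$

*then the expected number of informative rows with $e_t(\widehat q_t)\ge\epsilon$ is at most $\eta N$.*

*If the pairs are i.i.d., choose $t$ uniformly from $\{1,\dots,N\}$ and put $\widehat X=X_t-\sigma I_n/n$. With probability at least $1-\eta$ over the sample, the index, and a fresh row $a$, that row is either uninformative or predicted by $a^*\widehat Xa$ with relative error below $\epsilon$.*

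**Noise regimes.** If $\tau=1/2$ and each response is exact with conditional probability at least $1/2+\gamma$, every nonzero row is informative. The remaining responses are unrestricted. For dense noise, suppose that

$$\Gamma_t\big(u(q_t+b_t)\big)\ge\kappa u\qquad(0<u\le1) \tag{8}$$

on nonzero rows. An example is speckle noise $Y_t=q_t\xi_t$, where $\xi_t$ has conditional $\tau$-quantile one and conditional density at least $\kappa$ on $[0,2]$. By (3) and (6), the mean squared relative error is then at most $4\kappa^{-1}\sqrt{n\Lambda/N}$.

None of this requires the design to identify the signal. In particular, it covers real modulator patterns acting on a complex transmission vector.

**Minimax lower bound.**

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $n\ge2$, $\tau\in(0,1)$, $0<\sigma\le1$, and $N\ge4n\Lambda$. For every predictor there is a model satisfying Assumption 1, with $X_\star$ of rank one and each $a_t$ a function of earlier responses, such that*

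$$\mathcal R_N\ge c\,\tau(1-\tau)\sqrt{\frac{n\Lambda}{N}}.$$

For this risk, neither unlimited computation nor the rank-one constraint improves the rate. The construction uses adaptive sensing. We do not claim that $\Lambda$ is necessary for i.i.d. designs.

**Signal recovery.** Recovering $x_\star$ requires the design to distinguish it from other signals. We assume a quantitative form of the statement that noiseless PhaseLift has a unique solution in the population.

**Assumption 5** (Lifted stability)**.** We have $X_\star=x_\star x_\star^*$. There are $0<\mu\le L$ and $0<p\le1$ such that, almost surely, for every $t$ and every $X\succeq0$,

$$\mathbb P\big(|a_t^*(X-X_\star)a_t|\ge\mu\|X-X_\star\|_{\rm op}\mid\mathcal H_t\big)\ge p,\qquad\mathbb P\big(a_t^*Xa_t>L\operatorname{tr}X\mid\mathcal H_t\big)\le\frac p2. \tag{9}$$

The second inequality fixes the scale of the sensing vectors. Every i.i.d. design satisfies it for some finite $L$, and $L=2/p$ works if $\mathbb Eaa^*\preceq I_n$.

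**Theorem 6** (Recovery without moments)**.** *Under Assumptions 1 and 5, suppose that $\Gamma_t(w)\ge g(w)>0$ almost surely for all $t$ and $0<w\le\mu$. Let $0<\zeta_j\le1/2$. Algorithm 2 reads at most*

$$Cn\left(\frac{L}{p\mu}\right)^2\sum_{j=0}^{J-1}\frac{\log(1/\zeta_j)}{g(\mu2^{-j}/24)^2} \tag{10}$$

*measurements, and $\|\widehat x\widehat x^*-X_\star\|_{\rm op}\le2^{-J}$ with probability at least $1-\sum_j\zeta_j$. Its expected number of arithmetic operations and Hermitian eigendecompositions is polynomial in this sample size.*

*In particular, let $g(w)=\kappa w$, $\|x_\star\|_2=1$, and $0<\zeta\le1/2$. For every budget $N$, suitable $J$ and $\zeta_j$ give, with probability at least $1-\zeta$,*

$$d(\widehat x,x_\star)\le\frac{CL}{p\kappa\mu^2}\sqrt{\frac{n\log(1/\zeta)}{N}}. \tag{11}$$

**Sensing regimes.** Gaussian sensing and projective 4-designs satisfy Assumption 5 with universal constants. Multiplying their rows by i.i.d. nonzero scalars, independent of the rows and with arbitrarily heavy tails, leaves the constants independent of $n$. A fixed matrix is also covered when its empirical row distribution satisfies a version of (9). Appendix A.4 checks these cases.

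Every fixed noise law admitted by Anonymous (2026) has a positive continuous density near zero, so it satisfies $\Gamma_t(w)\ge\kappa w$ on $(0,\mu]$ for some $\kappa>0$. At fixed confidence, (11) therefore matches the $\sqrt{n/N}$ Cauchy lower bound in Theorem 3 of that paper.

**Statistical query lower bound.** With $L$ and $p$ fixed, (11) reaches constant error at $N\asymp n/(\kappa^2\mu^4)$. The next theorem explains this fourth power and the factor $\epsilon^{-2}$ in (7).

A statistical query algorithm accesses the law of $(a,Y)$ through functions $\phi$ with values in $[0,1]$. If $v=\mathbb E\phi$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{v(1-v)/m}\}$ of $v$. The parameter $m$ plays the role of the sample size (Feldman et al., 2017).

**Theorem 7** (Cauchy submodels)**.** *Fix $\tau$. There are $c>0$ and $n_0$, depending only on $\tau$, such that the following holds for $n\ge n_0$. In each case below there is a finite family of i.i.d. models $Y=|a^*x_\star|^2+\xi$ satisfying Assumption 1. The signal has unit norm, the law of $a$ is isotropic and uniformly sub-Gaussian and depends on $x_\star$, and $\xi$ is independent shifted-Cauchy noise of known scale. Consider any randomized algorithm making at most $n^{(\log n)/2}$ queries to $\mathrm{VSTAT}(m)$.*

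*(a) Let $\epsilon,\eta\in[n^{-5},c]$, $0<\gamma\le c$, and $0<\sigma\le1$. In every model, every row is informative in the sense of Corollary 3. If*

$$m\le\frac{c}{\log^4n}\min\left\{\frac{n}{(\gamma\epsilon\eta)^2},\ n^2\right\},$$

*then for some model and oracle the returned predictor has relative error at least $\epsilon$ on a fresh row with probability greater than $\eta$. The predictor may be any measurable function.*

*(b) Let $\mu\in[n^{-5},c]$ and $0<\kappa\le c/\mu$. Every model satisfies Assumption 5 with this $\mu$, $p=1/288$, and $L=576$, and has $\Gamma_t(w)\ge\kappa w$ on $(0,\mu]$. If*

$$m\le\frac{c}{\log^4n}\min\left\{\frac{n}{\kappa^2\mu^4},\ n^2\right\},$$

*then $\mathbb P\{d(\widehat x,x_\star)\le1/2\}\le1/10$ for some model and oracle.*

This is a theorem about the query model. It is the usual kind of evidence for hardness from samples, and it is not an unconditional running-time bound. The obstruction is not statistical, as the next result shows.

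**Proposition 8** (Exhaustive search)**.** *For i.i.d. pairs satisfying Assumption 1 with $X_\star=x_\star x_\star^*$, there is an estimator $\widehat z$, computed from the first $N$ pairs, such that*

$$\mathbb E\,\Gamma_{N+1}\Big(\tfrac12\big||a_{N+1}^*\widehat z|^2-q_{N+1}\big|\Big)\le C\sqrt{n/N}. \tag{12}$$

*On the families of Theorem 7, it has error probability at most $\eta$ in (a) when $N\ge Cn/(\gamma\eta)^2$. In (b), it has $d(\widehat z,x_\star)\le1/2$ with probability at least $9/10$ when $N\ge Cn/(\kappa\mu)^2$.*

**Slow and fast rates.** Consider i.i.d. designs under (8), with $\kappa$ and $\sigma$ fixed. Exhaustive search has mean relative error $O((n/N)^{1/2})$, while QLD has $O((n/N)^{1/4})$. Taking $\gamma=\epsilon$ and a fixed $\eta$ in Theorem 7(a) gives models that satisfy (8) with $\kappa$ depending only on $\tau$. On these models, statistical queries need $m\gtrsim\min\{n/\epsilon^4,n^2\}/\log^4n$. The exponent $1/4$ therefore cannot be improved in the query model at subquadratic sample sizes.

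## 5 CONCLUSION

The conditional-quantile identity and an energy bound suffice to predict intensities efficiently, in quantile-weighted relative error, under any sensing mechanism. The sample size is linear in the dimension and logarithmic in the dynamic range. Lifted stability and a local density bound then give signal recovery at rate $\sqrt{n/N}$, without moments. Leaving Gaussian sensing has a computational cost in accuracy and stability, which the statistical query bounds quantify.

Several limits remain. Both algorithms store $n\times n$ matrices and are analyzed in exact arithmetic. Algorithm 2 needs declared stability and margin bounds, and its constants are not optimized. Corruptions that move the target quantile are not covered. We do not determine the efficient rate beyond $n^2$ samples, or for sensing laws known in advance. The paper contains no experiments.

## A PROOFS

### A.1 Auxiliary statements

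Under Assumption 1, $F_t(y)\ge\tau$ for $y\ge q_t$ and $F_t(y)\le\tau$ for $y<q_t$. Hence, for any $y$ chosen before $Y_t$ is read,

$$\mathbb E\big[(\mathbf 1\{Y_t\le y\}-\tau)(y-q_t)\mid\mathcal H_t,a_t\big]=|F_t(y)-\tau|\,|y-q_t|. \tag{13}$$

For positive definite $k\times k$ matrices, define

$$D(U,S)=\operatorname{tr}(S^{-1}U)-\log\det(S^{-1}U)-k.$$

This is nonnegative, because $u-\log u-1\ge0$ for each eigenvalue $u$ of $S^{-1}U$.

**Lemma 9** (One barrier step)**.** *Let $U,S\succ0$, and let $G$ be Hermitian with $\|S^{1/2}GS^{1/2}\|_F\le\beta\le1/2$. Then $S'=(S^{-1}+G)^{-1}$ is positive definite and*

$$D(U,S')\le D(U,S)-\operatorname{tr}[G(S-U)]+\beta^2.$$

*Proof.* The eigenvalues $u_i$ of $S^{1/2}GS^{1/2}$ lie in $[-1/2,1/2]$, so $S'\succ0$. On this interval, $\log(1+u)\ge u-u^2$. Therefore

$$D(U,S')-D(U,S)=\operatorname{tr}(GU)-\sum_i\log(1+u_i)\le\operatorname{tr}(GU)-\operatorname{tr}(GS)+\beta^2.\qquad\square$$

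A real polynomial $V$ of degree at most two in Gaussian variables satisfies $\mathbb EV^4\le81(\mathbb EV^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality, applied to $V^2$, then gives

$$\mathbb P\big\{|V|\ge\tfrac12(\mathbb EV^2)^{1/2}\big\}\ge\tfrac1{144}. \tag{14}$$

The last auxiliary statement is a form of the correlation argument of Feldman et al. (2017).

**Lemma 10** (Few signals affect a query)**.** *Let $\{P_x\}$ be a finite family of laws with densities $w_x\le A$ relative to $P_0$. Suppose that $\mathbb E_0[(w_x-1)(w_{x'}-1)]\le\chi$ for $x\ne x'$, where $\chi>0$. Let $\phi$ take values in $[0,1]$, and put $u=\mathbb E_0\phi$. For all but at most $2A/\chi$ indices $x$,*

$$|\mathbb E_x\phi-u|\le\sqrt{2\chi u(1-u)}. \tag{15}$$

*If (15) holds and $m\le1/(4\chi)$, then $u$ is a valid answer of $\mathrm{VSTAT}(m)$ under $P_x$.*

*Proof.* If $u\in\{0,1\}$, absolute continuity gives $\mathbb E_x\phi=u$. Otherwise, let $B$ be the set of indices violating (15) with $\mathbb E_x\phi>u$, and suppose that it is nonempty. Since $\mathbb E_0(w_x-1)^2\le A$, Cauchy–Schwarz gives

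$$|B|\sqrt{2\chi u(1-u)}<\mathbb E_0\Big[(\phi-u)\sum_{x\in B}(w_x-1)\Big]\le\sqrt{u(1-u)}\sqrt{|B|A+|B|^2\chi}.$$

Thus $|B|<A/\chi$. Negative deviations are counted in the same way.

For the last claim, put $v=\mathbb E_x\phi$ and $\delta=|v-u|$. As $u(1-u)\le v(1-v)+\delta$, (15) gives $\delta^2\le2\chi[v(1-v)+\delta]$. Hence either $\delta^2\le4\chi v(1-v)$ or $\delta\le4\chi$. $\square$

### A.2 Proofs of Theorem 2 and Corollary 3

Take $U=X_\star+\sigma I_n/n$, so that $a_t^*Ua_t=q_t+b_t$, and put $D_t=D(U,X_t)$. Since $\operatorname{tr}U\le1+\sigma$ and $nU\succeq\sigma I_n$,

$$D_1\le n(1+\sigma)+n\log(1/\sigma)-n\le n\Lambda.$$

Suppose that $a_t\ne0$, and let $G=\beta\psi_ta_ta_t^*/s_t$. The normalization by $s_t$ gives

$$\|X_t^{1/2}GX_t^{1/2}\|_F=\beta|\psi_t|\le\beta\le\tfrac12,\qquad\operatorname{tr}[G(X_t-U)]=\beta\psi_t\,\frac{\widehat q_t-q_t}{s_t}.$$

By (4) and Lemma 9, all iterates are positive definite. The weight $s_t$ is determined by $\mathcal H_t$ and $a_t$, so (13) yields

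$$\mathbb E[D_{t+1}\mid\mathcal H_t,a_t]+\beta\,|F_t(\widehat q_t)-\tau|\,\frac{|\widehat q_t-q_t|}{s_t}\le D_t+\beta^2.$$

Put $u=|\widehat q_t-q_t|/(q_t+b_t)$. Then $s_t=\widehat q_t+b_t\le(1+u)(q_t+b_t)$, and so

$$\frac{|\widehat q_t-q_t|}{s_t}\ge\frac{u}{1+u}\ge\frac{e_t(\widehat q_t)}2.$$

Rounds with $a_t=0$ have no loss and leave $D_t$ unchanged. All terms are nonnegative, so we may take expectations, and induction shows that they are finite. Summing over $t$ gives

$$\tfrac12\beta N\mathcal R_N\le n\Lambda+\beta^2N=2\beta^2N,$$

which is (6).

By (3), an informative row with $e_t(\widehat q_t)\ge\epsilon$ has loss at least $\gamma\epsilon$. Condition (7) implies $N\ge4n\Lambda$. The expected fraction of such rows is therefore at most $\mathcal R_N/(\gamma\epsilon)\le\eta$. For i.i.d. pairs, $X_t$ is independent of $(a_t,Y_t)$. Replacing that pair by a fresh one leaves each probability unchanged, and averaging over $t$ proves the last assertion. $\square$

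### A.3 Proof of Theorem 4

We hide order $n\Lambda$ independent bits in the signal and expose them one at a time.

**Signal and rows.** Let $K=1+\lfloor\log_{16}(1/\sigma)\rfloor$, so that $\Lambda/4\le K\le\Lambda$ and $\sigma16^K\le16$. Draw independent uniform bits $d_{jk}$ for $1\le j<n$ and $1\le k\le K$. Define

$$\vartheta_j^{(k)}=\sum_{l=1}^kd_{jl}4^{-l},\qquad x_\star=\left(\frac{\vartheta_1^{(K)}}{\sqrt n},\dots,\frac{\vartheta_{n-1}^{(K)}}{\sqrt n},\frac12\right).$$

Then $\|x_\star\|_2^2\le1/9+1/4$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and associate with bit $(j,k)$ the row

$$a_{jk}=4^k\big(\sqrt n\,\mathbf e_j-2\vartheta_j^{(k-1)}\mathbf e_n\big).$$

We have $a_{jk}^*x_\star\in d_{jk}+[0,1/3]$. The intensity thus lies in $[0,1/9]$ if $d_{jk}=0$ and in $[1,16/9]$ if $d_{jk}=1$. The floor is at most $2\sigma16^k\le32$.

**Responses.** There are $B=(n-1)K$ bits, and $n\Lambda/8\le B\le N/4$. Put $m=\lfloor N/B\rfloor$ and $\gamma=\tau(1-\tau)/(2\sqrt m)$. Visit the bits in lexicographic order, using the row $a_{jk}$ for a block of $m$ rounds. In any remaining rounds, set $a_t=0$ and $Y_t=0$.

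Given the bits, the responses are independent. In block $(j,k)$ they take the values $(-1,\frac12,2)$ with probabilities

$$\pi_0=(\tau,\ \gamma,\ 1-\tau-\gamma)\quad\text{if }d_{jk}=0,\qquad\pi_1=(\tau-\gamma,\ \gamma,\ 1-\tau)\quad\text{if }d_{jk}=1.$$

There is one exception. If $d_{jk}=1$, the last response of the block uses the values $(-2,\frac35,3)$, still with probabilities $\pi_1$. The last response therefore reveals the bit, so every row is a function of earlier responses. In all blocks $F_t(q_t-)=F_t(q_t)=\tau$, and Assumption 1 holds.

**Risk.** Call a prediction $y$ wrong if $y\ge1/2$ and the current bit is zero, or if $y<1/2$ and the bit is one. A wrong prediction has $|F_t(y)-\tau|\ge\gamma$ and $e_t(y)\ge1/100$.

The current bit is independent of all earlier blocks. Before any prediction in its block, the predictor has seen fewer than $m$ draws from $\pi_0$ or $\pi_1$. Moreover,

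$$m\,\mathrm{KL}(\pi_1\|\pi_0)\le m\left(\frac{\gamma^2}\tau+\frac{\gamma^2}{1-\tau-\gamma}\right)\le\frac{2m\gamma^2}{\tau(1-\tau)}\le\frac18.$$

By Pinsker's inequality, the two laws of these draws are within total variation $1/4$. Each prediction is thus wrong with probability at least $3/8$. Since $mB\ge3N/4$, the risk averaged over the bits is at least $\frac34\cdot\frac38\cdot\gamma/100$. Finally, $m\le8N/(n\Lambda)$, and some choice of bits has risk at least the average. $\square$

### A.4 Proof of Theorem 6

In this subsection, histories include the algorithm's earlier random choices. These are independent of the data, so the assumptions are unaffected.

**Lemma 11** (One run)**.** *Suppose that $\|X_\star-zz^*\|_{\rm op}\le\rho\le1$. Conditionally on the history before it starts, a run at $(z,\rho)$ returns a positive semidefinite matrix within operator distance $\rho/12$ of $X_\star$ with probability at least $7/8$. Its expected number of repairs is at most $T$.*

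*Proof.* The matrix $H=(X_\star-zz^*)/\rho$ has at most one positive and one negative eigenvalue, each of modulus at most one. Write $H=H_+-H_-$ for its positive and negative parts, and put

$$U=\operatorname{diag}(H_++I_n/n,\ H_-+I_n/n).$$

Then $\operatorname{tr}U\le4$ and $nU\succeq I_{2n}$, so $D(U,I_{2n}/n)\le2n$. The two added multiples of the identity cancel in the difference of the blocks, which is why no logarithm appears. For every $v$,

$$\operatorname{tr}[E_v(S-U)]=\frac{v^*(Z-X_\star)v}{\rho},\qquad\|S^{1/2}E_vS^{1/2}\|_F\le s_v. \tag{16}$$

We apply Lemma 9 to the three kinds of push, all of which preserve the block structure.

*Trace repairs.* The local norm is $\|S\|_F/(4\operatorname{tr}S)\le1/4$. Since $\operatorname{tr}S>8$, we have $\operatorname{tr}[G(S-U)]\ge1/8$. Thus $D(U,S)$ falls by at least $1/16\ge\theta^2/4$.

*Positivity repairs.* The local norm is at most $\theta/2$. From $v^*\widetilde Zv<0\le v^*X_\star v$ and (5), we get $v^*(Z-X_\star)v<-\theta\rho s_v$. By (16), $\operatorname{tr}[G(S-U)]\ge\theta^2/2$, so $D(U,S)$ falls by at least $\theta^2/4$.

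Since $D\ge0$, every repair loop ends. At that point $\operatorname{tr}S\le8$ and $\widetilde Z\succeq0$.

*Measurements.* If $s_a\le8L$, the local norm is at most $\beta$. Let $F$ be the conditional cdf of the response. By (13) and (16), the expected change of $D(U,S)$, given the history and $a$, is at most

$$\beta^2-\frac{\beta}{8L\rho}\,|F(a^*Za)-\tau|\,|a^*(Z-X_\star)a|\;\mathbf 1\{s_a\le8L\}. \tag{17}$$

Call a round bad if its recorded matrix has $\|\widetilde Z-X_\star\|_{\rm op}>\rho/12$. This event is determined before the row arrives. In a bad round, apply the first inequality of (9) to $\widetilde Z$ and the second to $S_++S_-$. With conditional probability at least $p/2$, both $|a^*(\widetilde Z-X_\star)a|\ge\mu\rho/12$ and $s_a\le8L$. On that event,

$$|a^*(Z-X_\star)a|\ge\frac{\mu\rho}{12}-8L\theta\rho=\frac{\mu\rho}{24}.$$

Write $g_\rho=g(\mu\rho/24)$. By (3), the subtracted term in (17) is then at least $\beta\theta g_\rho$. In a bad round its conditional mean is therefore at least $\beta p\theta g_\rho/2=16\beta^2$, and in any round it is nonnegative.

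Let $R$ count repairs and let $B$ count bad rounds. Summing over the run, as in Appendix A.2, gives

$$16\beta^2\,\mathbb EB+\frac{\theta^2}4\,\mathbb ER\le2n+\beta^2T\le2\beta^2T.$$

Hence $\mathbb EB\le T/8$ and $\mathbb ER\le8\beta^2T/\theta^2\le T$. A uniformly chosen round is bad with probability at most $1/8$. $\square$

**Contraction.** Initially $\|X_\star-z_0z_0^*\|_{\rm op}\le1$. Suppose that $\|X_\star-z_jz_j^*\|_{\rm op}\le\rho=2^{-j}$, and let $k=\lceil4\log(1/\zeta_j)\rceil$. By Lemma 11 and the Azuma–Hoeffding inequality, more than half of the $k$ outputs are within $\rho/12$ of $X_\star$, except with probability $\exp\{-2k(3/8)^2\}\le\zeta_j$.

On this event, some output passes the selection test. Any passing output $M$ is within $\rho/6$ of an accurate one, so $\|M-X_\star\|_{\rm op}\le\rho/4$. Since $M\succeq0$ and $X_\star$ has rank at most one, Weyl's inequality gives $\|M-z_{j+1}z_{j+1}^*\|_{\rm op}\le\rho/4$. Thus $\|z_{j+1}z_{j+1}^*-X_\star\|_{\rm op}\le\rho/2$. A union bound over the stages proves the error claim. Each run reads $T\le Cn(L/(p\mu g_\rho))^2$ pairs, which gives (10).

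**Running time.** We must also bound the repairs after a failed stage, when Lemma 11 does not apply. Use the comparator $U_0=I_{2n}/n$, which corresponds to the positive semidefinite matrix $zz^*$ and has trace two. The two repair calculations hold with $U_0$ in place of $U$ and $zz^*$ in place of $X_\star$. So each repair lowers $D(U_0,S)$ by at least $\theta^2/4$, and this divergence starts at zero.

For a measurement push, $\operatorname{tr}(GU_0)=0$ and $|\operatorname{tr}(GS)|\le\beta$. By Lemma 9, it raises $D(U_0,S)$ by at most $\beta+\beta^2$. Every run therefore makes at most $8\beta T/\theta^2\le T/\theta\le T^2$ repairs. Each push and each test takes $O(n^3)$ operations and at most one eigendecomposition, and the selection step compares $k^2$ pairs.

**The rate (11).** Take $g(w)=\kappa w$ and $\zeta_j=\zeta2^{j-J}$. Then $\sum_j\zeta_j\le\zeta$, and (10) is at most

$$C\,4^Jn\log(1/\zeta)\left(\frac{L}{p\kappa\mu^2}\right)^2.$$

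Choose the largest $J$ for which this is at most $N$, or $J=0$ if there is none. Then $2^{-J}$ is bounded by the right side of (11).

To pass to the phase distance, rotate $z=\widehat x$ so that $\alpha=x_\star^*z\ge0$. Then

$$\|z-x_\star\|_2^2\,\|z+x_\star\|_2^2=(\|z\|_2^2+1)^2-4\alpha^2\le2(\|z\|_2^4+1-2\alpha^2)=2\|zz^*-X_\star\|_F^2.$$

The last matrix has rank at most two, and $\|z+x_\star\|_2\ge1$. Hence

$$d(z,x_\star)\le2\|zz^*-X_\star\|_{\rm op}. \tag{18}$$

This completes the proof. $\square$

**Examples of Assumption 5.** For $a\sim\mathcal{CN}(0,I_n)$ and Hermitian $H$, we have $\mathbb E(a^*Ha)^2=(\operatorname{tr}H)^2+\|H\|_F^2$. By (14) and Markov's inequality, we may take $\mu=1/2$, $p=1/144$, and $L=288$.

For a 4-design normalized to $\|a\|_2^2=n$, the $k$-th moment of $a^*Ha$, for $k\le4$, is the Gaussian moment multiplied by $n^k/[n(n+1)\cdots(n+k-1)]\in[1/k!,1]$. The same argument applies with other universal constants.

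Now multiply either kind of row by an independent nonzero scalar $\omega$. Choose $u>0$ with $\mathbb P(|\omega|^2\ge u)\ge1/2$. The first inequality of (9) holds with $\mu u$ and $p/2$. The second probability is at most $\mathbb P(|\omega|^2>\sqrt L)+L^{-1/2}$, which is small for large $L$.

Finally, consider a fixed matrix with $M$ rows and independent responses. Suppose that its empirical row distribution satisfies the two inequalities of (9) with right sides $2p$ and $p/4$. Read the rows in uniformly random order. During the first $pM$ rounds at least half of the rows remain, and the conditional law of the next row satisfies (9). Theorem 6 then applies with budget $\lfloor pM\rfloor$.

### A.5 Proof of Theorem 7

**The models.** Fix $0<h\le1/4$, $0<\lambda\le1$, and $\nu\ge h$, with $\lambda h\ge n^{-10}$. Let $\Delta$ be uniform on $[-h,h]$ with probability $\lambda$, and uniform on $[-\lambda h,\lambda h]$ otherwise. Then $\mathbb E\Delta=0$, $\mathbb E\Delta^2\le\lambda h^2$, and the density of $\Delta$ is at most $1/(2\lambda h)$.

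For a unit vector $x$, let $P_x$ be the law of

$$a=\sqrt q\,e^{\mathrm i\varphi}x+(I_n-xx^*)\mathbf g,\qquad Y=q+\xi,\qquad q=1+\Delta. \tag{19}$$

Here $\Delta,\varphi,\mathbf g,\xi$ are independent, $\varphi$ is uniform on $[0,2\pi)$, and $\mathbf g\sim\mathcal{CN}(0,I_n)$. The noise $\xi$ is Cauchy with scale $\nu$, shifted to have $\tau$-quantile zero. Thus $|a^*x|^2=q$, $\mathbb Eaa^*=I_n$, and $a$ is sub-Gaussian with a universal constant.

The density $f$ of $\xi$ satisfies $|(\log f)'|\le1/\nu$ and $f(0)=\sin^2(\pi\tau)/(\pi\nu)$. With $c_\tau=\sin^2(\pi\tau)/(e\pi)$, this gives

$$\Gamma_t(w)\ge c_\tau w/\nu\qquad(0<w\le\nu). \tag{20}$$

**Correlations.** Under the reference law $P_0$, let $a\sim\mathcal{CN}(0,I_n)$ be independent of $Y$, and let $Y$ have its marginal law from (19). Under $P_0$, the variable $|a^*x|^2$ is standard exponential. If $r(\cdot\mid y)$ is the conditional density of $q$ given $Y=y$ in (19), then

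$$w_x(a,y)=\frac{dP_x}{dP_0}(a,y)=e^{s}\,r(s\mid y),\qquad s=|a^*x|^2.$$

Since $h\le\nu$, conditioning on $Y$ multiplies the density of $q$ by at most $e^2$. Hence $w_x\le13/(\lambda h)\le13n^{10}$.

Let $\mathcal L_k$ be the Laguerre polynomials, which form an orthonormal basis for the standard exponential law. We use two classical facts (Szegő, 1975). First, $|\mathcal L_k(s)|\le e^{s/2}$ for $s\ge0$. Second, the Hille–Hardy formula gives, for Gaussian $a$ and unit $x,x'$,

$$\mathbb E\big[\mathcal L_j(|a^*x|^2)\,\mathcal L_k(|a^*x'|^2)\big]=\mathbf 1\{j=k\}\,|x^*x'|^{2k}.$$

Expanding $w_x(\cdot,y)$ in this basis yields

$$\mathbb E_0[(w_x-1)(w_{x'}-1)]=\sum_{k\ge1}\alpha_k|x^*x'|^{2k},\qquad\alpha_k=\mathbb E\big[(\mathbb E[\mathcal L_k(q)\mid Y])^2\big]. \tag{21}$$

As $q\le5/4$, every $\alpha_k$ is at most $4$. The first coefficient is much smaller, because $\mathcal L_1(q)=-\Delta$ is centered:

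$$\big|\mathbb E[\Delta\mid Y=y]\big|=\frac{\big|\mathbb E[\Delta\{f(y-1-\Delta)-f(y-1)\}]\big|}{\mathbb Ef(y-1-\Delta)}\le\frac{(e/\nu)f(y-1)\,\mathbb E\Delta^2}{e^{-1}f(y-1)}\le\frac{e^2\lambda h^2}\nu.$$

Put $\delta_n=4\log^2n/n$. Independent uniform unit vectors satisfy

$$\mathbb P(|x^*x'|^2>\delta_n)=(1-\delta_n)^{n-1}\le e^{-2\log^2n}.$$

A union bound gives a set $\mathcal X$ of $\lfloor n^{\log n}\rfloor$ unit vectors with $|x^*x'|^2\le\delta_n$ for all distinct pairs. Our family is $\{P_x:x\in\mathcal X\}$. For large $n$, (21) bounds its pairwise correlations by

$$\chi=e^4\frac{\lambda^2h^4}{\nu^2}\,\delta_n+8\delta_n^2.$$

This satisfies $\chi\ge n^{-2}$ and

$$\frac1{4\chi}\ge\frac{1}{C\log^4n}\min\left\{\frac{n\nu^2}{\lambda^2h^4},\ n^2\right\}. \tag{22}$$

**The oracle.** Suppose that $m\le1/(4\chi)$. Under $P_x$, answer a query $\phi$ with $\mathbb E_0\phi$ when this is valid, and with $\mathbb E_x\phi$ otherwise.

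Fix the algorithm's random choices, and consider the reference transcript in which every answer is $\mathbb E_0\phi$. By Lemma 10, each of its answers is invalid for at most $26n^{12}$ signals. There are at most $n^{(\log n)/2}$ queries. Hence, for all but an $o(1)$ fraction of $x\in\mathcal X$, the algorithm follows the reference transcript and returns one fixed output. Here and below, $o(1)$ is uniform in the parameters.

**Part (a).** Take $h=8\epsilon$, $\lambda=10\eta$, and $\nu=3c_\tau\epsilon/(4\gamma)$. These values are admissible when $c$ is small. Since $q\ge3/4$, (20) gives

$$\Gamma_t(\epsilon(q_t+b_t))\ge\gamma,\qquad\Gamma_t\big(\tfrac12\epsilon(q_t+b_t)\big)\ge\gamma/2. \tag{23}$$

By (22), the assumed bound on $m$ implies $m\le1/(4\chi)$.

Let $\widehat q$ be the fixed output, and put $A=\{a:\widehat q(a)\ge1\}$. Let $P_x^\pm$ be the law of $a$ in (19) when $\pm\Delta$ is uniform on $[h/2,h]$. The sensing law of $P_x$ is at least $\frac\lambda4(P_x^++P_x^-)$ as a measure.

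Each family $\{P_x^\pm\}$ has densities at most $7/h$ relative to the Gaussian law. The expansion used for (21) bounds its pairwise correlations by $8\delta_n$. By Lemma 10, for all but $O(n^{12})$ signals, both $P_x^+(A)$ and $P_x^-(A)$ lie within $2\sqrt{\delta_n}$ of the Gaussian measure of $A$. For these signals,

$$P_x^+(A^c)+P_x^-(A)\ge1-o(1).$$

On either event, $|\widehat q(a)-q|\ge h/2$. Under both laws, $\|a\|_2^2\le2n$ with probability $1-o(1)$. The intensity plus the floor is then at most $4$, so the relative error is at least $h/8=\epsilon$.

Averaged over $x$ and the random choices, the error probability is at least $(1-o(1))\lambda/4$. This exceeds $\eta$ for large $n$, which proves (a).

**Part (b).** Take $\lambda=1$, $h=4\mu$, and $\nu=c_\tau/\kappa$. These values are admissible when $c$ is small, and (20) gives the margin bound.

To check Assumption 5, fix a Hermitian $H$. With $\Pi=I_n-xx^*$, put $H_{11}=x^*Hx$, $v=\Pi Hx$, and $H'=\Pi H\Pi$. Given $(q,\varphi)$, the variable $a^*Ha$ is a Gaussian polynomial of degree at most two, with second moment

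$$(H_{11}q+\operatorname{tr}H')^2+2q\|v\|_2^2+\|H'\|_F^2.$$

Since $q$ is uniform on an interval of length $2h$, we have $|H_{11}q+\operatorname{tr}H'|\ge h|H_{11}|/2$ with probability at least $1/2$. Also $\|H\|_F^2=H_{11}^2+2\|v\|_2^2+\|H'\|_F^2$. On that event, the second moment is therefore at least $h^2\|H\|_F^2/4$. By (14),

$$\mathbb P\{|a^*Ha|\ge\mu\|H\|_F\}\ge1/288.$$

Isotropy and Markov's inequality give the second condition in (9) with $L=576$.

By (22), the assumed bound on $m$ again implies $m\le1/(4\chi)$. Distinct points of $\mathcal X$ satisfy $d(x,x')^2\ge2-2\sqrt{\delta_n}>1$. The fixed output is thus within $1/2$ of at most one of them. The average success probability is $o(1)$, which proves (b). $\square$

### A.6 Proof of Proposition 8

We use a pairwise tournament in the spirit of Birgé (1983), with a score related to regression depth (Rousseeuw & Hubert, 1999). For $z,z'\in\mathbb C^n$, define

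$$\phi_{z,z'}(a,y)=\big(\mathbf 1\{2y\le|a^*z|^2+|a^*z'|^2\}-\tau\big)\operatorname{sign}\big(|a^*z|^2-|a^*z'|^2\big),$$

with $\operatorname{sign}(0)=0$. Let $\Phi(z,z')$ be its mean and $\Phi_N(z,z')$ its sample mean. Choose $\widehat z$ to minimize $\max_{z'}\Phi_N(z,z')$. The extrema exist because $\Phi_N$ takes finitely many values.

Each $\phi_{z,z'}$ is a fixed linear combination of four indicators. Each indicator is defined by at most two quadratic inequalities in the $4n$ real coordinates of $(z,z')$. Such classes have VC dimension $O(n)$ (Goldberg & Jerrum, 1995). A class of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/N}$ (Vershynin, 2018, Section 8.3). Thus $\mathcal E=\sup_{z,z'}|\Phi_N-\Phi|$ satisfies $\mathbb E\mathcal E\le C\sqrt{n/N}$.

By Assumption 1 and (3), for every fixed $z$,

$$\Phi(z,x_\star)\ge\mathbb E\,\Gamma_{N+1}\Big(\tfrac12\big||a_{N+1}^*z|^2-q_{N+1}\big|\Big)\ge0.$$

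Antisymmetry gives $\Phi(x_\star,z')\le0$ for all $z'$. Therefore

$$\Phi(\widehat z,x_\star)\le\max_{z'}\Phi_N(\widehat z,z')+\mathcal E\le\max_{z'}\Phi_N(x_\star,z')+\mathcal E\le2\mathcal E.$$

Taking expectations proves (12).

In family (a), the second inequality of (23) and (12) bound the probability of relative error at least $\epsilon$ by $(2C/\gamma)\sqrt{n/N}$. In family (b), Assumption 5 and the margin bound turn (12) into

$$p\kappa\mu\;\mathbb E\min\big\{\tfrac12\|\widehat z\widehat z^*-X_\star\|_{\rm op},\,1\big\}\le C\sqrt{n/N}.$$

Markov's inequality and (18) give the stated recovery guarantee. $\square$
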